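# Polynomial Polyhedral Bases, Products of Affine Functions, and Links to Independent Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polyhedral basis of a finite collection of disjoint convex sets expresses each point of the convex hull as a convex combination of points from the sets. We ask whether polynomials of high degree can provide such a basis when products of affine functions cannot. We answer in the negative for arbitrary convex sets. If $m$ convex sets in $\mathbb R^n$ have a polynomial basis over their convex hull, then they have one in which each function is a product of at most $\min\{n,m-1\}$ affine functions with values in $[0,1]$. This basis is the unique polynomial basis of least degree. For compact sets, we characterize existence one set at a time: each set must be the fiber over a vertex in a projection of the hull onto a hypercube whose fibers vary affinely under Minkowski addition. For rational polytopes given by their vertices, this condition can be checked in polynomial time.

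## 1. Introduction

Tawarmalani [8] introduced polyhedral bases to relate convex envelopes, disjunctive programming [1], the reformulation linearization technique [7], and randomized rounding [5]. The prototype is the family of bound-factor products $\prod_{a\in J}x_a\prod_{a\notin J}(1-x_a)$, which forms a basis for the vertices of the hypercube. He asked when a collection of convex sets has a polynomial basis and gave a partial answer. Theorems 4–6 of [8] derive obstructions from intersecting affine hulls, from points in the hull of the other sets, and from recession directions. Theorem 7 and Corollary 3 of [8] construct bases for sums and products.

When each set is a single point, a basis is a system of generalized barycentric coordinates. Wachspress [9] observed that parallelograms are the only quadrilaterals with polynomial coordinates. Baumbach and Winter [2] recently proved that a polytope has polynomial coordinates if and only if it is affinely equivalent to a product of simplices. This settles the case of points. It does not settle the case of a disjunction, where only the total weight of each set is required to be polynomial. There the hull need not be simple, polyhedral, closed or bounded.

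Polynomial bases are not unique, and their degrees can be arbitrarily large. On the unit square, one may add $x_1x_2(1-x_1)(1-x_2)p(x)$ to the functions of two opposite vertices and subtract it from the other two, for any polynomial $p$ with $|p|\le1$ on the square. It is therefore natural to ask whether this freedom ever produces a basis for a collection that products of affine factors cannot handle. We show that it does not, even for unbounded or nonclosed sets (Theorem 3). For compact sets we also identify the collections that have a polynomial basis (Theorem 2). They include examples with curved boundaries and examples built on any 0-1 polytope.

Two ingredients come from earlier work. The probability measure in Theorem 1 is an exponential form of the polar-volume construction of barycentric coordinates [3, 10, 11]. The device of extending an edge until it meets the hyperplane of a facet goes back to [9], and restriction to edges is also used in [2]. Our proofs do not use the classification in [2].

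## 2. Corners and Product Bases

Throughout, $\mathcal C=\{C_i\mid i\in I\}$ is a collection of $m$ disjoint nonempty convex sets in $\mathbb R^n$, and $P=\operatorname{conv}(\mathcal C)$. We call $\mathcal C$ compact if each $C_i$ is compact. Polynomials and their degrees are considered on $\operatorname{aff}(P)$. Faces need not be exposed, and an edge is a one-dimensional face.

We write $h(S,c)=\sup_{x\in S}c\cdot x$. If $S$ is compact and convex, then for almost every $c$ the maximizer is unique and equals $\nabla_c h(S,c)$. For this and other standard facts of convexity, see [6].

**Definition 1** ([8]). *Functions $f_i:P\to[0,1]$, $i\in I$, form a polyhedral basis of $\mathcal C$ if they sum to one, $f_i=1$ on $C_i$, and*
$$x\in\sum_{i:\,f_i(x)>0}f_i(x)\,C_i\qquad\text{for every }x\in P.$$

The definition in [8] also allows domains smaller than $P$, which we do not consider. For a polynomial $p$, let $L_xp$ be its first-order Taylor polynomial at $x$. We use three observations repeatedly. The last two also hold with the inequalities reversed.

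- **(O1)** A polynomial that agrees with an affine function on a convex set agrees with it on the affine hull of that set.
- **(O2)** If $g$ is affine and $g\le a_i$ on $C_i$ for each $i$, then $g\le\sum_i a_if_i$ on $P$.
- **(O3)** If $g$ is affine and $g\le p$ on $P$ with equality at $x\in P$, then $g\le L_xp$ on $P$.

For (O3), differentiate $p-g$ at $x$ along segments of $P$.

**Lemma 1.** *Let $f$ be a polyhedral basis and $F$ a nonempty face of $P$. The nonempty sets $C_i\cap F$ have convex hull $F$, and the corresponding $f_i$ form a polyhedral basis for them. The other $f_i$ vanish on $F$.*

*Proof.* Every point that has positive weight in a representation of $x\in F$ lies in $F$. ∎

**Definition 2.** *Let $P$ be compact. An affine map $t$ of $P$ onto $[0,1]^r$, $r\ge0$, is a cube fibration if its fibers $P_z=\{x\in P\mid t(x)=z\}$ satisfy*
$$P_{\lambda z+(1-\lambda)z'}=\lambda P_z+(1-\lambda)P_{z'}\qquad(z,z'\in[0,1]^r,\ 0\le\lambda\le1).$$
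*The fiber $P_0$ is then called a corner of $P$ of order $r$.*

Equivalently, $h(P_z,c)$ is affine in $z$ for every $c$. The fibers thus form a linear family of convex sets, of the kind studied for polytopes in [4].

*Example 1.* Each vertex of a product of $r$ simplices of positive dimension is a corner of order $r$. Take $1-t_a$ to be the barycentric coordinate belonging to that vertex in the $a$th factor.

**Lemma 2.** *Let $P$ be compact and $t:P\to\mathbb R^r$ affine. Then $t$ is a cube fibration if and only if it maps the extreme points of $P$ onto $\{0,1\}^r$ and*
$$P_\sigma+P_{\sigma+e_a+e_b}=P_{\sigma+e_a}+P_{\sigma+e_b}\tag{1}$$
*for all $\sigma\in\{0,1\}^r$ and $a\ne b$ with $\sigma_a=\sigma_b=0$. In that case, every point of $P$ lies in the image of an affine section, that is, an affine map $\xi:[0,1]^r\to P$ with $t(\xi(z))=z$.*

*Proof.* ($\Rightarrow$) If $z$ is the midpoint of distinct points $z',z''$ of the cube, then $P_z=\frac12(P_{z'}+P_{z''})$ contains no extreme point of $P$. Each $P_\sigma$ is a nonempty face, so it contains one. Both sides of (1) equal twice the fiber over $\sigma+\frac12(e_a+e_b)$.

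($\Leftarrow$) By (1), $\sigma\mapsto h(P_\sigma,c)$ extends to an affine function $\ell_c$. Writing $x$ as a convex combination of extreme points gives $c\cdot x\le\ell_c(t(x))$. Writing $z$ as a convex combination of vertices shows that the bound is attained on $P_z$. Hence $h(P_z,c)=\ell_c(z)$.

For almost every $c$, the maximizers $\nabla_ch(P_\sigma,c)$ exist and depend affinely on $\sigma$. They extend to an affine section with $c\cdot\xi(z)=h(P_z,c)$. The affine sections form a compact convex set. Their values at $z$ therefore form a compact convex subset of $P_z$ with the same support function as $P_z$, and so they fill $P_z$. ∎

The next result requires no compatibility between the fibrations of different sets.

**Theorem 1.** *Let $\mathcal C$ be compact, and suppose each $C_j$ is a corner of $P$ of order $r_j$ with fibration $t^j$. Then the functions*
$$f_j^*=\prod_{a=1}^{r_j}(1-t^j_a)\tag{2}$$
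*form a polyhedral basis. If $x\in\operatorname{ri}(P)$, then all $f^*_j(x)$ are positive and $x\in\sum_jf_j^*(x)\operatorname{ri}(C_j)$. Every polynomial basis $f$ has $\deg f_j\ge r_j$, with equality only if $f_j=f_j^*$.*

*Proof.* Assume that $P$ is full-dimensional, write $h(c)=h(P,c)$, and fix $x\in\operatorname{int}(P)$. The function $\rho(c)=e^{c\cdot x-h(c)}$ is locally Lipschitz, and both it and its gradient decay exponentially. Draw $c$ with density proportional to $\rho$ and set $Y=\nabla h(c)$. Almost surely $Y$ is an extreme point of $P$, so it lies in exactly one $C_j$. Since $\int\nabla\rho=0$, we have $\mathbb E\,Y=x$. The law of $Y$ is unaffected by the choice of affine coordinates.

Fix $j$. Choose coordinates $x=(z,y)$ with $z=t^j(x)$, and write $c=(\alpha,\gamma)$. By Definition 2, $h(P_z,(0,\gamma))=b_0(\gamma)+\sum_az_ab_a(\gamma)$ for some continuous functions $b_a$. Therefore
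$$h(c)=b_0(\gamma)+\sum_a\max\{0,\beta_a\},\qquad\text{where }\beta_a=\alpha_a+b_a(\gamma).$$
The substitution $(\alpha,\gamma)\mapsto(\beta,\gamma)$ preserves Lebesgue measure. It turns $\rho$ into a function of $\gamma$ times $\prod_ae^{\beta_az_a-\max\{0,\beta_a\}}$. Thus the $\beta_a$ are independent, and
$$\Pr(\beta_a<0)=\frac{1/z_a}{1/z_a+1/(1-z_a)}=1-z_a.$$
Almost surely, $t_a^j(Y)=0$ exactly when $\beta_a<0$. Hence $\Pr(Y\in C_j)=f_j^*(x)>0$. It follows that $\sum_jf_j^*(x)=1$ and $x=\sum_jf^*_j(x)y_j$, where $y_j=\mathbb E(Y\mid Y\in C_j)\in C_j$. These properties extend to the boundary of $P$ by compactness, and $f_j^*=1$ on $C_j$.

Suppose $y_j$ lies in a proper exposed face $G$ of $C_j$. Then $Y\in G\cup\bigcup_{k\ne j}C_k$ almost surely. Since $\rho>0$, the convex hull of this union has the same support function as $P$, and so equals $P$. But $C_j$ is a face of $P$ disjoint from the other sets, so $G=C_j$, a contradiction. Thus $y_j\in\operatorname{ri}(C_j)$.

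Finally, let $f$ be a polynomial basis and $\xi$ an affine section of $t^j$. By Lemma 1, $f_j$ vanishes on each face $\{t_a^j=1\}$. So $f_j\circ\xi$ is divisible by $\prod_a(1-z_a)$, and it equals one at the origin. This gives $\deg f_j\ge r_j$. If equality holds, then $f_j=f_j^*$ on every section, and hence on $P$ by Lemma 2. ∎

We call (2) the *product basis*. The formula $f_j^*(x)=\Pr(Y\in C_j)$ shows that it depends only on $\mathcal C$.

## 3. Polynomial Bases of Compact Sets

We now prove the converse of Theorem 1. Until Theorem 2, $\mathcal C$ is compact, $m\ge2$, and $f$ is a polynomial basis. Fix $j$ and put $C=C_j$. An *exit* is an edge $[w,v]$ of $P$ with $w\in C$ and $v\notin C$.

**Lemma 3.** *Each $C_i$ is a face of $P$, and $C_i=P\cap\operatorname{aff}(C_i)$. If $[w,v]$ is an exit, then $v\in C_k$ for some $k\neq j$. Along the exit, $f_j$ decreases affinely from $1$ to $0$, $f_k=1-f_j$, and the other functions vanish.*

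*Proof.* Definition 1 gives $C_i=\{x\in P\mid f_i(x)=1\}$, so $C_i=P\cap\operatorname{aff}(C_i)$ by (O1). Suppose $x\in C_i$ and $x\pm d\in P$. The polynomial $1-f_i(x+\tau d)$ has a local minimum of zero at $\tau=0$, so it is $O(\tau^2)$. The distance from $x+\tau d$ to $C_i$ is at most this quantity times the diameter of $P$. Hence $d$ is parallel to $\operatorname{aff}(C_i)$, and $x\pm d\in C_i$. Thus $C_i$ is a face.

An exit therefore meets $\mathcal C$ only at its endpoints, and the last claim follows from Lemma 1. ∎

Suppose a hyperplane contains no extreme point of a compact convex set. Then every extreme point of the slice by that hyperplane lies on an edge that crosses the hyperplane. Indeed, the smallest face containing such a point has dimension at most one. We combine this fact with the following lemma.

**Lemma 4.** *Let $g$ be affine on a compact convex set $F$, and let $S_\tau=\{x\in F\mid g(x)=\tau\}$. If $\emptyset\ne S_\epsilon\subseteq(1-\epsilon)S_0+\epsilon S_1$ for some $0<\epsilon<1$, then no extreme point of $F$ satisfies $0<g<1$.*

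*Proof.* The concave function $\tau\mapsto h(S_\tau,c)$ on $[0,1]$ meets its chord at $\epsilon$, so it is affine. Hence $S_\tau=(1-\tau)S_0+\tau S_1$ for all $\tau\in[0,1]$. ∎

A *wing* is a face of $P$ that contains $C$ and has dimension $\dim C+1$.

**Lemma 5.** *The wings affinely span $P$. The function $\delta=L_w(1-f_j)$ is the same for all $w\in C$, and it equals $1-f_j$ on each wing. Moreover, $\delta=0$ on $C$, $\delta\ge1$ on $C_k$ for $k\ne j$, and $\delta(v)=1$ for every exit $[w,v]$.*

*Proof.* Let $\pi$ be the affine quotient map that collapses $\operatorname{aff}(C)$ to the origin. By Lemma 3, the compact convex set $B=\operatorname{conv}\bigcup_{k\ne j}C_k$ misses $\operatorname{aff}(C)$. So $\pi(B)$ generates a closed pointed cone. This cone contains $\pi(P)$ and is generated by its extreme rays. The preimage in $P$ of an extreme ray is a wing. Hence the wings span $P$.

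Let $R$ be a wing, and let $g$ be the affine function on $R$ that vanishes on $C$, is nonnegative, and has maximum one. Then $g$ is constant on any convex subset of $R$ where $f_j$ vanishes. Otherwise the affine hull of that subset would meet $\operatorname{aff}(C)$, contrary to (O1). This applies to each $C_k\cap R$ with $k\neq j$ and, by Lemma 1, to each edge of $R$ that misses $C$.

In particular, $g$ takes finitely many values on the extreme points of $R$. Choose $\epsilon<1$ larger than all of these values except $1$. An edge of $R$ that crosses the level $\epsilon$ must join $C$ to the level $1$. By Lemma 4, $g=1$ on every $C_k\cap R$ with $k\ne j$. Thus $g=1-f_j$ on $R$.

It follows that $L_w(1-f_j)=g$ on $R$ for every $w\in C$. Since the wings span, $\delta$ does not depend on $w$. It vanishes on $C$ and induces a linear function that is positive on each extreme ray of the cone. So $\delta>0$ on $B$. Lemma 3 gives $\delta(v)=1$ for every exit. For small $\epsilon>0$, the edges that cross $\{\delta=\epsilon\}$ are exits. Lemma 4 then shows that $\delta\ge1$ at every extreme point outside $C$, and hence on each $C_k$ with $k\ne j$. ∎

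Let $N=\{v\in P\mid f_j(v)=0,\ \delta(v)=1\}$. For $v\in N$, define
$$t_v=L_v(1-f_j).$$

**Lemma 6.** *If $v\in N$, then $t_v\le1-f_j$ on $P$. If $v,v'\in N$ and $t_v(v')=1$, then $t_v=t_{v'}$. In particular, $t_v$ is the same function for all $v$ in a convex subset of $N$.*

*Proof.* By (O2), $1-f_j\le\min\{1,\delta\}$, and both bounds are tight at $v$. By (O3), $t_v\le1$ and $t_v\le\delta$ on $P$. So $t_v\le0$ on $C$, and (O2) gives $t_v\le1-f_j$.

If $t_v(v')=1$, this inequality is tight at $v'$, so $t_v\le t_{v'}$ by (O3). Then $t_{v'}(v)=1$, and the reverse inequality follows in the same way. Finally, if $[v,v']\subseteq N$, then $f_j$ vanishes on this segment, so $t_v(v')=1$. ∎

**Lemma 7.** *Suppose $P\subseteq\mathbb R^r_+$ is a polytope, $C=\{0\}$, and $[0,e_1],\dots,[0,e_r]$ are edges. Then each facet that misses the origin has an equation $\sum_{a\in A}z_a=1$, and $t_{e_a}=\sum_{b\in A}z_b$ for every $a\in A$.*

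*Proof.* By Lemma 1 and (O1), $f_j$ vanishes on the hyperplane $\alpha\cdot z=1$ of the facet. Also, $f_j(\tau e_a)=1-\tau$ for all real $\tau$. If $\alpha_a\ne0$, taking $\tau=1/\alpha_a$ gives $\alpha_a=1$. Then $t_{e_a}$ equals one on the hyperplane and zero at the origin. ∎

The next lemma produces the candidate fibration.

**Lemma 8.** *Let $t_1,\dots,t_r$ be the distinct functions $t_v$ obtained as $[w,v]$ ranges over the exits. Then*
$$1\le r\le\min\{m-1,\ \dim P-\dim C\},\qquad 0\le t_a\le1\text{ on }P,\qquad \sum_at_a=\delta.$$
*For almost every $c$, there are an affine function $\ell_c$ on $\mathbb R^r$ and a face $F_c$ of $P$ such that:*

1. *$c\cdot x\le\ell_c(t(x))$ on $P$, with equality on $F_c$;*
2. *$t$ is injective on $F_c$, and $F_c$ contains exits $[w,v_1],\dots,[w,v_r]$ with $t(w)=0$, $t(v_a)=e_a$ and $t_{v_a}=t_a$.*

*Proof.* Let $K$ consist of the indices $k\ne j$ for which $C_k$ meets a wing. For $k\in K$, the set $C_k\cap\{\delta=1\}$ is a nonempty convex subset of $N$, so it determines a single function $t_v$. Denote the distinct functions obtained in this way by $t_1,\dots,t_r$, and partition $K$ accordingly into classes $K_1,\dots,K_r$. Clearly $1\le r\le m-1$. We shall see that these are the functions in the statement.

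For a wing $R$, the set $R\cap\{\delta=1\}$ is a convex subset of $N$ that contains every $C_k\cap R$ with $k\ne j$. So all these indices $k$ belong to one class, which we call the class of $R$. The polynomial $g_a=\sum_{k\in K_a}f_k$ equals $\delta$ on the wings of class $a$ and zero on the other wings. Since the wings span, $s_a=L_wg_a$ is the same for all $w\in C$, and $\sum_as_a=\delta$. Also, $s_a=0$ on $C$, and $s_a\ge0$ on $P$ by (O3). The sets
$$D_a=\{x\in P\mid s(x)=e_a\}$$
are nonempty, and together with $C$ they span $P$.

Let $[w,v]$ be an exit with $v\in C_k$. Since $(L_wf_k)(v)=1$, the function $f_k$ cannot vanish on all wings. So $k\in K_a$ for some $a$. Lemma 3 then gives
$$v\in D_a\quad\text{and}\quad t_v=t_a.\tag{3}$$

Let $c$ have unique maximizers $w,v_1,\dots,v_r$ over $C,D_1,\dots,D_r$. Define
$$\ell_c(z)=c\cdot w+\sum_az_a\,c\cdot(v_a-w),\qquad\phi(x)=c\cdot x-\ell_c(s(x)).$$
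On $C\cup\bigcup_aD_a$, the function $\phi$ is nonpositive and vanishes only at $w,v_1,\dots,v_r$. The extreme points of $S=P\cap\{\delta=\frac12\}$ are midpoints of exits, so $\phi\le0$ on $S$ by (3). The segment from $w$ to any point of another set $C_k$ crosses $S$. Therefore $\phi\le0$ on $P$.

Let $F_c$ be the face on which $\phi=0$. The extreme points of $F_c\cap S$ are among the points $\frac12(w+v_a)$. Every extreme point of $F_c$ other than $w$ lies on a ray from $w$ through $F_c\cap S$. So $F_c\subseteq\operatorname{aff}\{w,v_1,\dots,v_r\}$, and $s$ is a coordinate system on this affine space. The face of $F_c$ on which $s_b=0$ for all $b\ne a$ is an exit. By (3), it is $[w,v_a]$, and $t_{v_a}=t_a$. Thus the $t_a$ are exactly the functions in the statement.

It remains to identify $s$ with $t$. By Lemma 3, $t_a(w)=0$ and $t_a(v_a)=1$. For $b\ne a$, consider the two-dimensional face of $F_c$ on which only $s_a$ and $s_b$ may be nonzero. Each $C_i$ that meets this face does so in a point or a segment, so the face is a polygon. Applying Lemma 7 to its second edge at $v_a$ gives $t_a(v_b)\in\{0,1\}$. The value $1$ is excluded by Lemma 6, because $t_a\ne t_b$. Hence $t_a=s_a$ at $w,v_1,\dots,v_r$.

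As $c$ varies, the points $w$ have closed convex hull $C$, and the points $v_b$ have closed convex hull $D_b$. So $t_a=s_a$ on $P$. The bound $t_a\le1$ comes from Lemma 6. Finally, the $t_a$ are linearly independent and vanish on $C$, so $r\le\dim P-\dim C$. ∎

**Theorem 2.** *A compact collection $\mathcal C$ has a polynomial polyhedral basis if and only if every $C_j$ is a corner of $P$. If $m\geq2$, then for any polynomial basis the map $t$ of Lemma 8 is a cube fibration with $P_0=C_j$.*

*Proof.* Sufficiency is Theorem 1. If $m=1$, the only set is a corner of order zero. So let $m\ge2$. Since $\sum_at_a=\delta$, we have $P_0=C_j$.

We prove that $t$ is a cube fibration by induction on $r$, simultaneously for all collections, bases and indices. It suffices to show that $t(F_c)=[0,1]^r$. For then $h(P_z,c)=\ell_c(z)$ is affine in $z$ for almost every $c$, and by continuity for every $c$.

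Identify $F=F_c$ with its image in $[0,1]^r$, and restrict the basis to $F$ by Lemma 1. Then $C\cap F=\{0\}$, the segments $[0,e_a]$ are edges, and $t_{e_a}=z_a$.

Suppose first that $F$ is a polytope. Its facets through the origin lie in the coordinate hyperplanes. By Lemma 7, its other facets lie in hyperplanes $z_a=1$. Since $F$ is bounded, it is the cube.

Otherwise, some proper face $C_i\cap F$ has dimension at least two, and so $r\ge3$. Applied to $F$ and $i$, Lemma 8 gives fewer than $r$ functions. By induction and Lemma 2, there is a nonconstant affine function $u$ that takes only the values $0$ and $1$ on the extreme points of $F$.

Next apply Lemma 8 to $F\cap\{z_a=0\}$ and $j$. It gives at most $r-1$ functions, and these include $z_b$ for each $b\ne a$. By induction, this face is a full cube of dimension $r-1$. Thus $F$ contains all vertices of $[0,1]^r$ except possibly $\mathbf 1=(1,\dots,1)$.

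Replacing $u$ by $1-u$ if necessary, assume $u(0)=0$. Evaluating $u$ at the points $e_a$ and $e_a+e_b$ shows that it is a coordinate, say $z_1$. Write $z=(z_1,z')$ and let $Q=\{z'\mid(1,z')\in F\}$.

Suppose $\mathbf 1\notin Q$. Small positive multiples of $\mathbf 1$ are interior to $Q$, so the largest $\theta$ with $\theta\mathbf 1\in Q$ satisfies $0<\theta<1$. For the same reason, a supporting inequality for $Q$ at $\theta\mathbf 1$ can be normalized as $\alpha\cdot z'\le\theta$ with $\alpha\cdot\mathbf 1=1$. Since $\mathbf 1-e_a\in Q$, each $\alpha_a$ is at least $1-\theta>0$. The inequality
$$(1-\theta)z_1+\alpha\cdot z'\le1$$
therefore holds at the extreme points of $F$, all of which have $z_1\in\{0,1\}$. It defines a face that contains $(0,\mathbf 1)$ and $(1,\theta\mathbf 1)$ but not the origin. So $f_j$ vanishes on the line through these two points.

This line meets the first axis at $z_1=1/(1-\theta)$. There $f_j=1-z_1\ne0$, a contradiction. Hence $\mathbf 1\in F$, and $F$ is the cube. ∎

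*Example 2.* Let $E$ be a planar convex body and $U$ the unit disc. In $\mathbb R^2\times\mathbb R^2$, consider
$$\{(0,0)\}\times E,\qquad\{(1,0)\}\times U,\qquad\{(0,1)\}\times U,\qquad\{(1,1)\}\times(-E).$$
A fibration for the first set must be linear in the first two coordinates. It must also take nonzero 0-1 vector values on the other three sets. So, up to order, it consists of those two coordinates. Condition (1) reads $E+(-E)=2U$, and when it holds all four sets are corners. Thus a polynomial basis exists if and only if $E$ has constant width $2$.

*Example 3.* Let $Z\subseteq[0,1]^k$, $k\ge2$, be any full-dimensional 0-1 polytope. Consider the $2k$ sets
$$\{e_a\}\times\{y\in Z\mid y_a=b\},\qquad a=1,\dots,k,\quad b\in\{0,1\}.$$
Their hull is the product of a simplex and $Z$. In coordinates $(u,y)$, the functions $u_ay_a$ and $u_a(1-y_a)$ form the product basis. Taken together, their affine factors determine $(u,y)$. So, in contrast with the case of points, the factors need not map $P$ onto a product of simplices.

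## 4. Unbounded and Nonclosed Sets

To treat arbitrary convex sets, we first show that the product basis passes to a smaller collection whenever some polynomial basis does.

**Lemma 9.** *Let $\mathcal C$ be compact with polynomial basis $f$. Let $\mathcal C'=\{C_i'\mid i\in I'\}$, with $I'\subseteq I$, be another compact collection, and let $\psi$ be an affine map with $\psi(C_i')\subseteq C_i$. Suppose $\{f_i\circ\psi\mid i\in I'\}$ is a polyhedral basis of $\mathcal C'$. Then the product basis of $\mathcal C'$ is $\{f_i^*\circ\psi\mid i\in I'\}$, and $f_i^*\circ\psi=0$ on $\operatorname{conv}(\mathcal C')$ for $i\notin I'$.*

*Proof.* The case $|I'|=1$ is immediate, so assume $|I'|\ge2$ and fix $j\in I'$. We first note that if $v\in C_k$, $k\ne j$, and $\delta(v)=1$, then $t_v$ is one of the $t_b$. Indeed, the face $C_k\cap\{\delta=1\}$ contains an extreme point $\bar v$ of $P$. By Theorem 2 and Lemma 2, $t(\bar v)=e_b$ for some $b$. Lemma 6 gives $t_v=t_{\bar v}=t_b$.

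Use primes for the objects of Section 3 associated with $\mathcal C'$ and $f\circ\psi$. Linearization commutes with affine maps, so $\delta'=\delta\circ\psi$, and each $t_a'$ equals $t_v\circ\psi$ for a point $v$ as above. Thus $t'_a=t_{b(a)}\circ\psi$, where $a\mapsto b(a)$ is injective.

Since $\sum_at_a'=\delta'=\sum_bt_b\circ\psi$, the remaining functions $t_b\circ\psi$, being nonnegative, vanish on $\operatorname{conv}(\mathcal C')$. So the two products (2) agree. The last claim follows because both bases sum to one. ∎

**Definition 3.** *Let $q$ be a linear map whose components form a basis of the space of linear functionals bounded on $P$. The shadow of $\mathcal C$ is the family of compact convex sets $\hat C_i=\operatorname{cl}q(C_i)$. Its convex hull is $\hat P=\operatorname{cl}q(P)$.*

The following lemma iterates the argument of Theorem 6 in [8].

**Lemma 10.** *If $f$ is a polynomial basis of $\mathcal C$, then the sets $\hat C_i$ are disjoint and $f=\hat f\circ q$, where $\hat f$ is a polynomial basis of the shadow with the same degrees.*

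*Proof.* Let $W$ be the space of directions in $\operatorname{aff}(P)$ along which all $f_i$ are constant. Suppose the image of $P$ modulo $W$ is unbounded. Then its relative interior has a recession direction $d\ne0$ [6, Theorem 8.4 and Corollary 8.3.1]. The induced polynomials are bounded, and hence constant, on the rays in direction $d$ from a relatively open set. So they are constant along $d$ everywhere, contrary to the definition of $W$.

Therefore every linear functional that vanishes on $W$ is bounded on $P$. This gives $\ker q\subseteq W$, so $f$ factors through $q$. The conditions of Definition 1 pass to the closures by compactness. The $\hat C_i$ are disjoint because $\hat f_i$ equals one on $\hat C_i$ and zero on the others. ∎

**Theorem 3.** *Suppose a finite collection $\mathcal C$ of disjoint convex sets has a polynomial polyhedral basis. Then each $\hat C_j$ is a corner of $\hat P$, with a fibration $t^j$ of order $r_j\le\min\{m-1,\ \dim P-\dim C_j\}$, and the functions*
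$$f_j^*(x)=\prod_{a=1}^{r_j}\bigl(1-t^j_a(qx)\bigr)\tag{4}$$
*form a polyhedral basis of $\mathcal C$. Every polynomial basis $f$ has $\deg f_j\ge r_j$, with equality only if $f_j=f_j^*$.*

*Proof.* Let $f$ be a polynomial basis. Lemma 10 and Theorems 1 and 2 give the corners and the statement on degrees. Lemma 8 gives $r_j\le m-1$. The functions $t_a^j\circ q$ are linearly independent and vanish on $C_j$, which gives the other bound. It remains to show that every $x\in P$ is represented with the weights $\lambda_i=f_i^*(x)$.

First let $x\in\operatorname{ri}(P)$. Then $z=qx\in\operatorname{ri}(\hat P)$, so all $\lambda_i$ are positive. Suppose $x\notin M=\sum_i\lambda_iC_i$. By proper separation [6, Theorem 11.3], there is a linear functional $c$, not constant on $M\cup\{x\}$, with
$$\sum_i\lambda_ih(C_i,c)\le c\cdot x.\tag{5}$$
In particular, $c$ is bounded above on $P$. The function $z'\mapsto\sup\{c\cdot x'\mid x'\in P,\ qx'=z'\}$ is finite and concave on $q(P)$. It therefore has an affine majorant $\ell$ that is tight at $z$. The affine function $\eta(x')=\ell(qx')-c\cdot x'$ is nonnegative on $P$.

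Define the compact convex, possibly empty, sets
$$A_i=\bigcap_{\epsilon>0}\operatorname{cl}q\bigl(C_i\cap\{\eta\le\epsilon\}\bigr),\qquad A=\bigcap_{\epsilon>0}\operatorname{cl}q\bigl(P\cap\{\eta\le\epsilon\}\bigr).$$
Then $z\in A$, $A_i\subseteq A\cap\hat C_i$, and $\ell\le h(C_i,c)$ on $A_i$.

Given $z'\in A$, choose $x_\nu\in P$ with $qx_\nu\to z'$ and $\eta(x_\nu)\to0$. Write $x_\nu=\sum_if_i(x_\nu)y_{i\nu}$ with $y_{i\nu}\in C_i$. Since $\eta\ge0$, we have $\eta(y_{i\nu})\to0$ whenever $\hat f_i(z')>0$. The points $qy_{i\nu}$ are bounded, so passing to a subsequence gives
$$z'\in\sum_{i:\,\hat f_i(z')>0}\hat f_i(z')A_i.$$
Thus the nonempty sets $A_i$ have convex hull $A$, and $\hat f$ is a polyhedral basis for them.

By Lemma 9, $z=\sum_i\lambda_iz_i$ with $z_i\in A_i$. Together with (5), this yields
$$c\cdot x\le\ell(z)=\sum_i\lambda_i\ell(z_i)\le\sum_i\lambda_ih(C_i,c)\le c\cdot x.$$
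So $\eta(x)=0$. As $x\in\operatorname{ri}(P)$, it follows that $\eta=0$ on $P$, and consequently $\ell(z)=\sum_i\lambda_i\max_{\hat C_i}\ell$.

By Theorem 1, $z\in\sum_i\lambda_i\operatorname{ri}(\hat C_i)$. So $\ell$ attains its maximum over each $\hat C_i$ at a relative interior point, and is therefore constant on $\hat C_i$. Then $c$ is constant on $M\cup\{x\}$, a contradiction.

Now let $x\in P$ be arbitrary. It lies in the relative interior of some face $F$ [6, Theorem 18.2]. By Lemma 1, $f$ restricts to a polynomial basis of the nonempty sets $C_i\cap F$. Let $q_F$ be the map of Definition 3 for $F$. Functionals bounded on $P$ are bounded on $F$, so $q=\psi\circ q_F$ for a linear map $\psi$.

The two shadows and $\psi$ satisfy the hypotheses of Lemma 9. Hence the functions (4) constructed for $F$ are the restrictions of those constructed for $P$, and the remaining $f_i^*$ vanish on $F$. The first case, applied to $F$, gives the required representation of $x$. ∎

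For noncompact sets, Theorem 3 reduces existence to testing the single candidate (4). The next example shows that this test cannot be omitted.

*Example 4.* Consider the four rays $\{\sigma\}\times[\sigma_1\sigma_2,\infty)$, $\sigma\in\{0,1\}^2$. Their shadow is the vertex set of a square. The point $(\frac12,\frac12,0)$ lies in their hull, but the candidate gives each ray weight $\frac14$ there, which forces a last coordinate of at least $\frac14$. So no polynomial basis exists.

*Example 5.* Take the origin together with the $n$ faces $\{x_1=\dots=x_{a-1}=0,\ x_a=1\}$ of $[0,1]^n$. All these sets are corners, and the origin has order $n=m-1$. Thus both degree bounds in Theorem 3 are attained.

## 5. Probabilistic Rounding and Recognition

As explained in [8], a polyhedral basis describes an experiment that rounds $x$ to a random point of $\mathcal C$ with mean $x$. In the experiment of Theorem 1, landing in $C_j$ is the intersection of the independent events $t_a^j(Y)=0$. So if a compact collection admits any such rounding with polynomial probabilities, it admits one in which each probability is explained by independent rounding of affine 0-1 quantities. The same factors give the envelopes of the basis functions.

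**Corollary 1.** *Suppose $\mathcal C$ is compact, $m\ge2$, and a polynomial basis exists. For every polyhedral basis $f$, polynomial or not, the convex and concave envelopes of $f_j$ over $P$ are, respectively,*
$$\max\Bigl\{0,\ 1-\sum_at_a^j\Bigr\}\qquad\text{and}\qquad\min_a\,(1-t^j_a).$$

*Proof.* These functions bound $f_j$ by (O2) and Lemmas 5 and 8. Given $x$, take an affine section $\xi$ through $x$. By Lemma 1, $f_j\circ\xi$ equals one at the origin and zero at the other vertices of the cube. There are distributions on $\{0,1\}^{r_j}$ with mean $t^j(x)$ whose masses at the origin equal the two bounds: make the events $\sigma_a=1$ overlap as little as possible for the first, and nest them for the second. Their images under $\xi$ show that neither bound can be improved. ∎

**Corollary 2.** *For disjoint rational polytopes given by their vertices, one can decide in polynomial time whether a polynomial polyhedral basis exists, and if so compute the product basis in factored form.*

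*Proof.* Assume $m\ge2$ and work in $\operatorname{aff}(P)$. The vertices and edges of $P$ can be found by linear programming. For each $j$ and each exit $[w,v]$ from $C_j$, maximize the value of an affine function $g$ at the centroid of the vertices of $P$, subject to
$$g\le0\text{ on }C_j,\qquad g\le1\text{ on }P,\qquad g(v)=1.$$
If a polynomial basis exists, then $t_v$ is feasible by Lemma 6. By (O2) and (O3), every feasible $g$ satisfies $g\le t_v$ on $P$. So $t_v$ is the unique optimal solution.

Reject if one of these programs is infeasible. Otherwise, let $t$ consist of the distinct solutions found for $j$. Check that $t$ maps the vertices of $P$ onto $\{0,1\}^r$, which requires $2^r$ to be at most the number of vertices. Then check that $P_0=C_j$ and that the identities (1) hold. Each of these polynomially many checks compares the convex hulls of two explicit lists of polynomial length, so it reduces to linear programming. By Lemma 2 and Theorem 2, all checks succeed for every $j$ exactly when a polynomial basis exists. ∎
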